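\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,algorithm,algpseudocode,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem*{thmA}{Theorem A}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\cB}{\mathcal B}

\begin{document}

\title{On the Universal Acceleration of NAdamW and a New Version}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
NAdam was designed to bring Nesterov's acceleration to Adam. However, it has not been known whether any choice of hyper-parameters gives it the rate $O(1/T^2+\sigma/\sqrt T)$ on smooth convex problems when the smoothness and the noise level $\sigma$ are unknown. We settle this question for last-iterate guarantees that hold at every iteration. For the usual update the answer is no. Under any schedule that keeps the optimal noise term, the smooth term of Adam, AMSGrad and NAdam, with or without weight decay, cannot be $o(1/T)$, and we show that $1/T$ is attained. We then add one line, a rescaled running maximum that includes the momentum, and obtain a version called NAdamX. Its last iterate has the optimal rate over a box, simultaneously for every H\"older exponent and for noise with a finite moment of any order $p\in(1,2]$. It uses one gradient per step, Adam's own second moment, and no projection. The minimizer may lie on the boundary.

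\medskip\noindent{\sc Keywords.} Adam, NAdam, AdamX, acceleration, universal methods, last iterate.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction and our contributions}

A standard optimizer for deep networks is NAdamW, which combines Adam \cite{KB} with Dozat's Nesterov correction \cite{Dozat} and decoupled weight decay \cite{LH}. The correction was motivated by Nesterov's method, which improves the rate of gradient descent on smooth convex functions from $1/T$ to $1/T^2$. It has remained unclear whether this improvement survives the division by the second moment. Recent works obtain acceleration by redesigning the update \cite{Kov25,YCX}.

\medskip\noindent{\bf Our contribution.}
We prove that no schedule makes the last iterate of NAdamW both accelerated and adaptive to noise, and we find the best rate it can have. We then propose a one-line modification that is accelerated and universal.

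The update is recalled in Algorithm \ref{alg:plain}, with notation as in Section \ref{sec:prelim}. Using $m_t$ in place of $\bar m_t$ gives AdamW, and also setting $\lambda_t=0$ gives Adam. Bias correction is absorbed into the schedules.

\begin{algorithm}[H]
\caption{NAdamW (\cite{Dozat,LH}, up to the indexing of the coefficients).}\label{alg:plain}
\begin{algorithmic}
\State \textbf{Input:} schedules $\{\alpha_t\},\{\beta_{1,t}\},\{\beta_{2,t}\},\{\lambda_t\}$
\State Set $x_0=0$ and $m_{-1}=v_{-1}=0$
\For{$t=0,1,2,\dots$}
\State $g_t=$ a stochastic gradient of $f$ at $x_t$
\State $m_t=\beta_{1,t}m_{t-1}+(1-\beta_{1,t})g_t$
\State $\bar m_t=\beta_{1,t+1}m_t+(1-\beta_{1,t+1})g_t$
\State $v_t=\beta_{2,t}v_{t-1}+(1-\beta_{2,t})g_t^2$
\State $x_{t+1}=(1-\lambda_t)x_t-\alpha_t\bar m_t/\sqrt{v_t}$
\EndFor
\end{algorithmic}
\end{algorithm}

The benchmark is the following guarantee for UniXGrad, which takes two gradients and two projections per step and builds its step size from gradient differences.

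\begin{thmA}[Kavis et al. \cite{UniX}]
Let $f$ be convex with an $\ell$-Lipschitz gradient, let $\mathcal K$ be a compact convex set of Euclidean diameter $R$, and let the stochastic gradients have variance at most $\sigma^2$. Without knowing $\ell$ or $\sigma$, UniXGrad outputs points $x_T$ such that, for every $T$,
\[
\E f(x_T)-\min_{\mathcal K}f=O\Big(\frac{\ell R^2}{T^2}+\frac{\sigma R}{\sqrt T}\Big).
\]
\end{thmA}

Can Algorithm \ref{alg:plain} have a guarantee of this form? Our answer has three parts.
\begin{itemize}
\item For every schedule, a noise term $O(1/\sqrt T)$ rules out a smooth term $o(1/T)$. A smooth term $O(1/T^2)$ forces a noise term $\Omega(1/\ln T)$. This holds already in dimension two (Theorem \ref{thm:lower}).
\item One schedule attains $O(1/T+\sigma/\sqrt T)$, so the first of these bounds is sharp (Theorem \ref{thm:plain}).
\item With the same schedule and one added line, the rate is $O(1/T^2+\sigma/\sqrt T)$. The same run has the optimal exponents under H\"older smoothness and heavy-tailed noise, with no logarithmic factors (Theorem \ref{thm:main} and Corollary \ref{cor:univ}).
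\end{itemize}

The added line comes from Phuong and Phong \cite{PP}. They observed that when $\beta_{1,t}$ varies, the weight in the telescoping sum of Reddi et al. \cite{RKK} is
\begin{equation}\label{eq:PP}
\frac{\sqrt{\hat v_t}}{\alpha_t(1-\beta_{1,t})}.
\end{equation}
Their optimizer AdamX makes this weight nondecreasing by rescaling $\hat v_{t-1}$ inside a running maximum. Their aim was a regret bound for momentum that decays to zero. We use the idea for momentum that increases to one. For $\beta_{1,t}=(t-1)/(t+1)$, the same weight \eqref{eq:PP} turns out to control $T^2$ times the error of the last iterate. The rescaling lets $\hat v_t$ decay like $t^{-3}$, and without it the method slows to $1/\sqrt T$ (Example \ref{ex:variants}). Our new step is to put the squared momentum into the maximum. This bounds the velocity of every coordinate, and the increases of the weight that it causes cost nothing.

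\medskip\noindent{\bf Paper roadmap.}
Section \ref{sec:prelim} fixes the setting. Section \ref{sec:issue} gives an exact formula for the error and proves the impossibility result. Section \ref{sec:plain} treats the unmodified algorithm, and Section \ref{sec:new} treats the new one.

\medskip\noindent{\bf Related works.}
The optimal rates themselves are attained by other methods \cite{Lan,Nes15,UniX}, so our results concern what Adam's update can do. Adaptive accelerated methods that accumulate squared gradients, as Adam does, need a global minimizer inside the feasible set, together with projections or bounded iterates \cite{Accele,Kov25}. Those that allow boundary minimizers accumulate gradient differences or iterate movements instead \cite{Cut,UniX,Jou,ENV,RJS,Kov26a}. Indeed, AdaGrad's accumulator fails to adapt to smoothness on composite problems \cite{BSP}. To our knowledge, Theorem \ref{thm:main} is the first universal accelerated guarantee for Adam's two moment estimates, and the first for squared gradients that allows a nonzero gradient at the solution.

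Increasing momentum was used for non-accelerated last-iterate rates in \cite{Tao,LLO}, and schedules of the form $1-c/t$ for language models are studied in \cite{Fer}. Yu et al. \cite{YCX,YCF} analyze modified Adam dynamics on smooth convex problems. The link between weight decay and a box constraint is due to Xie and Li \cite{XL}. The velocity can also be bounded by clipping the update \cite{AC,Kov26b}, or by adding the squared momentum to the accumulator \cite{JMMM,Kov26a}. We do not claim that our repair is the only possible one.

\section{Preliminaries}\label{sec:prelim}

\noindent{\bf Notation.}
The $i$-th coordinate of $x_t\in\R^d$ is $x_{t,i}$. Products, quotients, roots, maxima and inequalities of vectors are coordinatewise, with $0/0=0$. We write $r_+=\max\{r,0\}$ and $a_{1:T}=(a_1,\dots,a_T)$. The letter $C$ denotes an absolute constant whose value may change.

\medskip\noindent{\bf Optimization setup.}
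Let $f:\R^d\to\R$ be convex, and let $\nabla f(x)$ be a fixed choice of subgradient at $x$. Let $x^*$ minimize $f$ over the box $\F=[-D,D]^d$. The algorithm receives $g_t=\nabla f(x_t)+\xi_t$, where $\E[\xi_t\mid g_0,\dots,g_{t-1}]=0$. We put $\nabla_t=\nabla f(x_t)$ and
\[
B(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle\ge0 .
\]

\medskip\noindent{\bf Schedules.}
Our upper bounds use schedules generated by weights $0<a_1\le a_2\le\cdots$. Put $A_t=\sum_{s=1}^ta_s$ and $Q_t=\sum_{s=1}^ta_s^2$, with $A_0=Q_0=0$. Set $\beta_{1,0}=0$ and, for $t\ge0$,
\begin{equation}\label{eq:sched}
\beta_{1,t+1}=\frac{A_t}{A_{t+1}},\quad
\beta_{2,t}=\frac{Q_t}{Q_{t+1}},\quad
\lambda_t=1-\beta_{1,t+1},\quad
\alpha_t=2D\sqrt{1-\beta_{2,t}}.
\end{equation}
The main choice is $a_t=t$. It gives $\beta_{1,t}=(t-1)/(t+1)$ for $t\ge1$, $1-\beta_{2,t}\sim3/t$, and the familiar step size $\alpha_t=\Theta(D/\sqrt t)$. The choice $a_t=\beta^{1-t}$ gives bias-corrected averages with the constant parameters $(\beta,\beta^2)$.

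\begin{defn}
Let $L\in(0,\infty)^d$ and $\delta\ge0$. The function $f$ is \emph{$(L,\delta)$-smooth} if
\[
B(y,x)\le\frac12\sum_{i=1}^dL_i(y_i-x_i)^2+\delta\qquad\text{for all }x,y\in\R^d .
\]
It is \emph{$L$-smooth} if this holds with $\delta=0$.
\end{defn}

The slack $\delta$ is the usual device for covering nonsmooth and H\"older-smooth functions \cite{DGN,Nes15}. The next two lemmas are standard.

\begin{lem}\label{lem:coco}
If $f$ is $(L,\delta)$-smooth, then for all $x,y\in\R^d$,
\[
\sum_{i=1}^d\frac{(\nabla f(y)-\nabla f(x))_i^2}{L_i}\le2B(y,x)+2\delta .
\]
\end{lem}

\begin{proof}
Put $u=\nabla f(y)-\nabla f(x)$ and $y'=y-u/L$. Then
\[
0\le B(y',x)=B(y,x)+\langle u,y'-y\rangle+B(y',y)\le B(y,x)-\frac12\sum_i\frac{u_i^2}{L_i}+\delta.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:sum}
For real numbers $e_t$ and $U_t=\sum_{s=1}^te_s^2$, we have $\sum_{t=1}^Te_t^2/\sqrt{U_t}\le2\sqrt{U_T}$.
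\end{lem}

\begin{proof}
The $t$-th term is at most $2(\sqrt{U_t}-\sqrt{U_{t-1}})$.
\end{proof}

\section{Issue in the acceleration of NAdamW}\label{sec:issue}

We first derive an exact formula for the error. Use a schedule \eqref{eq:sched}, and allow $v_t$ in the last line of Algorithm \ref{alg:plain} to be replaced by any $\hat v_t\ge v_t$. Put $H_0=w_0=e_0=0$ and, for $t\ge0$, define
\begin{gather*}
H_{t+1}=\frac{a_{t+1}\sqrt{\hat v_t}}{\alpha_t}=\frac{\sqrt{Q_{t+1}\hat v_t}}{2D},\qquad
w_{t+1}=-\frac{A_{t+1}\bar m_t}{H_{t+1}}=-\frac{\alpha_t\bar m_t}{\lambda_t\sqrt{\hat v_t}},\\
q_t=a_{t+1}g_t,\qquad e_{t+1}=a_{t+1}(g_{t+1}-g_t),\qquad
V_t=\sum_{s=0}^tq_s^2,\qquad U_t=\sum_{s=0}^te_s^2 .
\end{gather*}
When $a_t=t$ and $t\ge1$, the vector $H_{t+1}$ is exactly twice the weight \eqref{eq:PP}.

In the following lemma, part (b) is the anytime online-to-batch identity \cite{Cut,Jou}. Part (c) is the usual calculation for optimistic online learning \cite{Chi,RS}, with every negative term kept.

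\begin{lem}\label{lem:id}
The following hold for all $T\ge1$.

{\rm(a)} We have $x_T=A_T^{-1}\sum_{t=1}^Ta_tw_t$. For $t\ge0$, we have $V_t=Q_{t+1}v_t$ and
\begin{align}
q_t+e_t&=H_tw_t-H_{t+1}w_{t+1},\label{eq:step}\\
\sqrt{U_t}&\le2\sqrt{V_t}\le4DH_{t+1}.\label{eq:UH}
\end{align}

{\rm(b)} Put $R_i=\sum_{t=1}^Ta_tg_{t,i}(w_{t,i}-x_i^*)$ and $\cB=\sum_{t=1}^T[a_tB(x^*,x_t)+A_{t-1}B(x_{t-1},x_t)]$. Then
\begin{equation}\label{eq:conv}
A_T\big(f(x_T)-f(x^*)\big)=\sum_{i=1}^dR_i-\cB-\sum_{t=1}^Ta_t\langle\xi_t,w_t-x^*\rangle .
\end{equation}

{\rm(c)} Fix a coordinate and drop its index. Put $z_t=w_t-w_{t+1}$ for $t<T$, and $z_T=w_T-x^*$. Then
\begin{equation}\label{eq:R}
R=\sum_{t=1}^T\frac{H_t-H_{t-1}}2\big((x^*)^2-w_t^2\big)+\sum_{t=1}^T\Big(e_tz_t-\frac{H_t}2z_t^2\Big).
\end{equation}
\end{lem}

\begin{proof}
(a) The update reads $A_{t+1}x_{t+1}=A_tx_t+a_{t+1}w_{t+1}$, which gives the formula for $x_T$. The recursions for the moments give $Q_{t+1}v_t=V_t$ and
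\begin{equation}\label{eq:mbar}
-H_{t+1}w_{t+1}=A_{t+1}\bar m_t=\sum_{s=1}^ta_sg_s+a_{t+1}g_t .
\end{equation}
This also holds in a coordinate where $H_{t+1}=0$, because all gradients so far vanish there. Taking differences in \eqref{eq:mbar} gives \eqref{eq:step}. Since $a_t\le a_{t+1}$, we have $|e_t|\le|q_t|+|q_{t-1}|$ for $t\ge1$. Together with $\hat v_t\ge v_t$, this gives \eqref{eq:UH}.

(b) We have $a_t(w_t-x_t)=A_{t-1}(x_t-x_{t-1})$. Hence
\begin{align*}
a_t\langle\nabla_t,w_t-x^*\rangle
&=a_t\langle\nabla_t,x_t-x^*\rangle+A_{t-1}\langle\nabla_t,x_t-x_{t-1}\rangle\\
&=A_t\big(f(x_t)-f(x^*)\big)-A_{t-1}\big(f(x_{t-1})-f(x^*)\big)\\
&\quad+a_tB(x^*,x_t)+A_{t-1}B(x_{t-1},x_t).
\end{align*}
Sum over $t$ and substitute $\nabla_t=g_t-\xi_t$.

(c) By \eqref{eq:step},
\[
a_tg_t=q_{t-1}+e_t=(H_{t-1}w_{t-1}-H_tw_t)+(e_t-e_{t-1}).
\]
Expanding the squares shows that
\begin{align*}
(H_{t-1}w_{t-1}-H_tw_t)(w_t-x^*)
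&=\frac{H_{t-1}}2(w_{t-1}-x^*)^2-\frac{H_t}2(w_t-x^*)^2\\
&\quad-\frac{H_{t-1}}2z_{t-1}^2+\frac{H_t-H_{t-1}}2\big((x^*)^2-w_t^2\big).
\end{align*}
The first two terms on the right telescope to $-H_Tz_T^2/2$. Summation by parts gives $\sum_{t=1}^T(e_t-e_{t-1})(w_t-x^*)=\sum_{t=1}^Te_tz_t$, and \eqref{eq:R} follows.
\end{proof}

\noindent{\bf Issue in the acceleration.}
Take $a_t=t$ and exact gradients. For the rate $1/T^2$, the right side of \eqref{eq:conv} must stay bounded. When $\hat v_t=v_t$, each sum in \eqref{eq:R} presents an obstacle.

In the first sum, $H_t$ is driven by the gradients themselves, whereas the main part of $\cB$ controls their differences. In the second sum, $H_t$ is fixed before $g_t$ is seen. A coordinate with a tiny constant gradient has a tiny $H_t$, yet it moves by about $D/\sqrt t$ per step. If it then enters a region of curvature $1$, the objective jumps by about $D^2/t$.

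We now show that no choice of schedules removes the second obstacle. The proof uses only one feature of Adam: its denominator ignores the signs of the gradients.

\begin{defn}\label{def:blind}
Consider a method that starts at $x_0=0$ and takes one gradient at each iterate. It is \emph{sign-blind} if there are numbers $c_{t,s}(\gamma)\ge0$, with finite limits $c_{t,s}$ as $\gamma\to\infty$, such that for all $i$, $t$ and $\gamma>0$,
\[
|g_{0,i}|=\dots=|g_{t-1,i}|=\gamma\quad\Longrightarrow\quad
x_{t,i}=-\sum_{s<t}c_{t,s}(\gamma)\operatorname{sign}(g_{s,i}).
\]
\end{defn}

Algorithm \ref{alg:plain} is sign-blind for all predetermined $\alpha_t\ge0$, $\beta_{1,t},\lambda_t\in[0,1]$ and $\beta_{2,t}\in[0,1)$. Indeed, under the hypothesis each denominator is a fixed positive multiple of $\gamma$, and the rest of the update is linear. The same is true for Adam, AdamW, AdaGrad, RMSProp, AMSGrad and AdamX without projection. Adding any stabilizer $\epsilon_t\ge0$ to the denominator preserves the property.

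\begin{thm}\label{thm:lower}
Suppose that a sign-blind method satisfies
\begin{equation}\label{eq:guar}
\E f(x_t)-f(x^*)\le\phi_tD^2\|L\|_1+\psi_tD\|\sigma\|_1\qquad(1\le t\le T)
\end{equation}
whenever $d\le2$, $f$ is convex and $L$-smooth with a global minimizer in $\F$, and $|\xi_s|\le\sigma$ for all $s$. If $\phi_T\le1/16$, then
\[
\psi_T\ge\frac1{32\big(1+9\sum_{t=1}^T\sqrt{\phi_t}\big)} .
\]
In particular, suppose that \eqref{eq:guar} holds for all $t$. Then $\psi_T=O(1/\sqrt T)$ excludes $\phi_T=o(1/T)$, and $\phi_T=O(1/T^2)$ implies $\psi_T=\Omega(1/\ln T)$.
\end{thm}

\begin{proof}
After rescaling $x$, we may assume $D=1$. Put $S_t=\sum_{s<t}c_{t,s}$ and $b_t=\max_{0\le r\le t}S_r$, so that $b_0=0$. Let $h_\rho$ be the Huber function, equal to $y^2/2$ for $|y|\le\rho$ and to $\rho|y|-\rho^2/2$ otherwise.

\medskip\noindent\emph{Step 1: smooth problems force $S_t$ to grow slowly.}
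We claim that
\begin{equation}\label{eq:record}
b_t-b_{t-1}\le\sqrt{20\phi_t}\qquad(1\le t\le T).
\end{equation}
We may assume $S_t>b_{t-1}$. Fix $b\in(b_{t-1},S_t)$. The set $Z$ of all numbers $\sum_{s<r}\pm c_{r,s}$ with $0\le r\le t$ is finite. Choose $\zeta\in[-1,1]\setminus Z$, and put
\[
\rho=\tfrac12\operatorname{dist}(\zeta,Z),\qquad\kappa=\rho^2/4,\qquad\eta=\min\{1,\kappa/(S_t+1)\}.
\]
Define
\[
F(y_1,y_2)=h_\rho(y_1-\zeta)-\eta y_2+\tfrac12(y_2-b)_+^2 .
\]
This function is convex with a $1$-Lipschitz gradient, and $F(\zeta,0)=0$. The part that depends on $y_2$ is at least $-\eta b-\eta^2/2\ge-\kappa$. Therefore $F\ge-\kappa$ everywhere, and $F>\kappa$ whenever $|y_1-\zeta|>\rho$.

We flatten the bottom of $F$ so that a minimizer lies in the box. Let $\chi(r)=h_\kappa(r_+)/\kappa$ and $f=\chi\circ F$. Since $\chi$ is convex and nondecreasing, $f$ is convex. It is nonnegative and vanishes at $(\zeta,0)\in\F$. Its gradient is locally Lipschitz, and almost everywhere
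\[
\nabla^2f=\chi'(F)\nabla^2F+\chi''(F)\nabla F\nabla F^{\sf T}.
\]
Here $0\le\chi'\le1$. The second term is nonzero only where $0\le F\le\kappa$. There we have $\chi''=1/\kappa$ and $\|\nabla F\|_2^2\le2(F-\min F)\le4\kappa$. Thus $f$ is $L$-smooth with $L=(5,5)$. Moreover, $f=F-\kappa/2$ whenever $|y_1-\zeta|>\rho$.

Run the method on $Kf$ with exact gradients. For sufficiently large $K$, Definition \ref{def:blind} and induction on $r$ give
\[
|x_{r,1}-\zeta|>\rho,\qquad x_{r,2}<b,\qquad g_r=(\pm K\rho,-K\eta)\qquad(0\le r<t).
\]
Indeed, if the earlier gradients have this form, then $x_{r,1}$ is close to $Z$ and $x_{r,2}$ is close to $S_r<b$. For the same reason, $|x_{t,1}-\zeta|>\rho$ for large $K$, and $x_{t,2}\to S_t$ as $K\to\infty$. Once $x_{t,2}\le S_t+1$, we obtain
\[
f(x_t)\ge2\kappa-\eta x_{t,2}+\tfrac12(x_{t,2}-b)_+^2-\kappa/2\ge\tfrac12(x_{t,2}-b)_+^2 .
\]
On the other hand, \eqref{eq:guar} gives $Kf(x_t)\le10K\phi_t$. Letting $K\to\infty$ and then $b\downarrow b_{t-1}$ proves \eqref{eq:record}. Summing it yields
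\begin{equation}\label{eq:ST}
2S_T\le9\sum_{t=1}^T\sqrt{\phi_t}.
\end{equation}

\noindent\emph{Step 2: noisy problems force $S_T$ to be large.}
Put $\theta=1/(1+2S_T)$ and $f(y)=K\theta h_1(y-1)$ on $\R$. Since $|f'|\le K\theta\le K$, there is an unbiased oracle with values in $\{-K,K\}$. We may take $L=K\theta$ and $\sigma=2K$. For large $K$,
\[
\E x_T=-\sum_{s<T}c_{T,s}(K)\frac{\E f'(x_s)}K\le\theta\sum_{s<T}c_{T,s}(K)\le\frac12 .
\]
Jensen's inequality gives $\E f(x_T)\ge K\theta/8$. By \eqref{eq:guar}, we have $\theta/8\le\phi_T\theta+2\psi_T$, and so $\psi_T\ge\theta/32$. Now apply \eqref{eq:ST}.
\end{proof}

\noindent{\bf Outline of our solution.}
Theorem \ref{thm:lower} leaves two possibilities.
\begin{itemize}
\item {\bf In Section \ref{sec:plain}:} We keep the algorithm and attain the smooth term $1/T$ together with the optimal noise term.
\item {\bf In Section \ref{sec:new}:} We let the denominator see the momentum, through a running maximum that keeps $H_t$ nondecreasing and $|w_t|\le D$. Whenever the momentum raises $H_t$, we have $|w_t|=D$. The corresponding term of the first sum in \eqref{eq:R} is then nonpositive.
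\end{itemize}

\section{New convergence theorem for NAdamW}\label{sec:plain}

The next theorem matches Theorem \ref{thm:lower} on the same class of problems, in every dimension.

\begin{thm}\label{thm:plain}
Let $f$ be convex and $L$-smooth with a global minimizer in $\F$, and let $|\xi_t|\le\sigma$ for all $t$. Run Algorithm \ref{alg:plain} with the schedule \eqref{eq:sched} for $a_t=t$. Then, for all $T\ge1$,
\[
\E f(x_T)-f(x^*)\le C\Big(\frac{D^2\|L\|_1}T+\frac{D\|\sigma\|_1}{\sqrt T}\Big).
\]
\end{thm}

The proof rests on an optimistic form of the scale-free regret bound of Orabona and P\'al \cite{OP}.

\begin{lem}\label{lem:plain}
If $\hat v_t=v_t$, then in each coordinate $|w_t|\le4D\sqrt t$ and
\[
R\le\frac D4\sqrt{V_{T-1}}+46D\sqrt T\max_{t\le T}|e_t| .
\]
\end{lem}

\begin{proof}
Here $H_t=\sqrt{V_{t-1}}/(2D)$ is nondecreasing. So the first sum in \eqref{eq:R} is at most $D^2H_T/2=D\sqrt{V_{T-1}}/4$. By \eqref{eq:mbar},
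\[
H_t|w_t|\le2\sum_{s<t}|q_s|\le2\sqrt{tV_{t-1}}.
\]
Hence $|w_t|\le4D\sqrt t$ and $|z_t|\le8D\sqrt T$.

Put $\bar e=\max_{t\le T}|e_t|$, and consider the second sum in \eqref{eq:R}. Terms with $e_t=0$ are nonpositive. If $0<e_t^2\le U_{t-1}$, then \eqref{eq:UH} bounds the $t$-th term by
\[
\frac{e_t^2}{2H_t}\le\frac{2De_t^2}{\sqrt{U_{t-1}}}\le\frac{2\sqrt2De_t^2}{\sqrt{U_t}}.
\]
By Lemma \ref{lem:sum}, these terms contribute at most $6D\sqrt T\bar e$.

At each remaining index, $2U_{t-1}<U_t<2e_t^2$. Along these indices, $\sqrt{U_t}$ grows by factors of at least $\sqrt2$ and never exceeds $\sqrt2\bar e$. The corresponding values $|e_t|\le\sqrt{U_t}$ therefore sum to at most $\sqrt2\bar e/(1-2^{-1/2})\le5\bar e$. These terms contribute at most $40D\sqrt T\bar e$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:plain}}]
Put
\[
X_i=\sum_{t=1}^Tt^2(\nabla_{t,i}-\nabla_{t-1,i})^2+\sum_{t=0}^{T-1}(t+1)\nabla_{t,i}^2 .
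\]
Then $\sqrt{V_{T-1,i}}\le\sqrt{TX_i}+T^{3/2}\sigma_i$ and $\max_{t\le T}|e_{t,i}|\le\sqrt{X_i}+2T\sigma_i$. Lemma \ref{lem:plain} and Young's inequality give
\[
R_i\le47D\sqrt{TX_i}+93DT^{3/2}\sigma_i\le\frac{X_i}{8L_i}+CTD^2L_i+93DT^{3/2}\sigma_i .
\]
We have $\nabla f(x^*)=0$. Also, $t^2\le4A_{t-1}$ for $t\ge2$, and $t+1\le2a_t$ for $t\ge1$. Lemma \ref{lem:coco} therefore yields
\[
\sum_i\frac{X_i}{L_i}\le8\cB+2B(x_0,x_1)+2B(x^*,x_0)\le8\cB+5D^2\|L\|_1,
\]
where we used $x_0=0$ and $|x_1|\le2D$. Thus
\[
\sum_iR_i-\cB\le CTD^2\|L\|_1+93DT^{3/2}\|\sigma\|_1 .
\]
The last sum in \eqref{eq:conv} has mean zero, because $w_t$ is bounded and determined by $g_0,\dots,g_{t-1}$. Dividing by $A_T\ge T^2/2$ completes the proof.
\end{proof}

\section{New version of NAdamW optimizer: NAdamX}\label{sec:new}

Algorithm \ref{alg:new} adds one line to Algorithm \ref{alg:plain}.

\begin{algorithm}[H]
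\caption{NAdamX.}\label{alg:new}
\begin{algorithmic}
\State \textbf{Input:} $D>0$ and a schedule \eqref{eq:sched}
\State Set $x_0=0$ and $m_{-1}=v_{-1}=\hat v_{-1}=0$
\For{$t=0,1,2,\dots$}
\State Compute $g_t,m_t,\bar m_t,v_t$ as in Algorithm \ref{alg:plain}
\State $\boxed{\hat v_t=\max\Big\{\beta_{2,t}\hat v_{t-1},\ v_t,\ \Big(\frac{\alpha_t\bar m_t}{\lambda_tD}\Big)^2\Big\}}$
\State $x_{t+1}=(1-\lambda_t)x_t-\alpha_t\bar m_t/\sqrt{\hat v_t}$
\EndFor
\end{algorithmic}
\end{algorithm}

For $a_t=t$ and $t\ge2$, the factor in the first entry is
\[
\beta_{2,t}=\frac{\alpha_t^2(1-\beta_{1,t})^2}{\alpha_{t-1}^2(1-\beta_{1,t-1})^2}.
\]
This is the rescaling of AdamX \cite{PP} with the step size included. It is the smallest factor that makes \eqref{eq:PP} nondecreasing.

\begin{thm}\label{thm:main}
Let $f$ be convex and $(L,\delta)$-smooth. Assume that $\E|\xi_{t,i}|^{p_i}\le\sigma_i^{p_i}$ for all $t$ and $i$, where $p_i\in(1,2]$. For any weights $0<a_1\le a_2\le\cdots$, the iterates of Algorithm \ref{alg:new} lie in $\F$, and for all $T\ge1$,
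\[
\E f(x_T)-\min_\F f\le\frac1{A_T}\Big(221\,\Gamma_TD^2\|L\|_1+2\delta\sum_{t=1}^TA_t+42D\sum_{i=1}^d\sigma_i\|a_{1:T}\|_{p_i}\Big),
\]
where $\Gamma_T=\max\{a_1,\ a_2^2/A_1,\ \dots,\ a_T^2/A_{T-1}\}$.
\end{thm}

The algorithm uses none of $L$, $\delta$, $\sigma$, $p$ or $T$. The theorem makes no assumption on $\nabla f(x^*)$. Its proof requires two lemmas, both about a single coordinate.

\begin{lem}\label{lem:max}
In each coordinate, $H_t$ is nondecreasing and $|w_t|\le D$. Moreover, if $|w_{t+1}|<D$, then
\begin{equation}\label{eq:incr}
4D^2(H_{t+1}^2-H_t^2)\le q_t^2 .
\end{equation}
\end{lem}

\begin{proof}
Multiplying the boxed line by $Q_{t+1}/(4D^2)$ and taking square roots gives
\[
H_{t+1}=\max\Big\{H_t,\ \frac{\sqrt{V_t}}{2D},\ \frac{A_{t+1}|\bar m_t|}D\Big\}.
\]
This proves the first two claims. Inequality \eqref{eq:incr} is trivial if $H_{t+1}=H_t$. If $H_{t+1}>H_t$ and $|w_{t+1}|<D$, the middle entry attains the maximum. Then $4D^2H_{t+1}^2=V_t$, while $4D^2H_t^2\ge V_t-q_t^2$.
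\end{proof}

The second lemma is the main step. Although the algorithm accumulates squared gradients, its regret is bounded by the differences of the gradients alone.

\begin{lem}\label{lem:var}
For every sequence of gradients, in each coordinate,
\[
R\le21D\Big(\sum_{t=1}^Ta_t^2(g_t-g_{t-1})^2\Big)^{1/2}.
\]
\end{lem}

\begin{proof}
Fix $0\le t<T$ and put $\Delta=H_{t+1}-H_t\ge0$. We claim that
\begin{equation}\label{eq:cost}
\frac\Delta2\big((x^*)^2-w_{t+1}^2\big)\le\frac{3e_t^2}{2H_{t+1}}+\frac3{16}H_tz_t^2 .
\end{equation}
If $\Delta=0$ or $|w_{t+1}|=D$, the left side is nonpositive. Otherwise, \eqref{eq:incr} applies. By \eqref{eq:step}, we have $q_t=-e_t+H_tz_t-\Delta w_{t+1}$. Therefore
\[
4D^2\Delta(2H_t+\Delta)\le q_t^2\le3e_t^2+3H_t^2z_t^2+3D^2\Delta^2,
\]
that is,
\[
D^2\Delta(8H_t+\Delta)\le3e_t^2+3H_t^2z_t^2 .
\]
The factor $8H_t+\Delta$ is at least $H_{t+1}$ and at least $8H_t$. Hence $D^2\Delta\le3e_t^2/H_{t+1}+\frac38H_tz_t^2$, and \eqref{eq:cost} follows from $|x^*|\le D$.

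For $t=0$, the right side of \eqref{eq:cost} is zero. Substituting \eqref{eq:cost} into \eqref{eq:R} gives
\[
R\le\frac32\sum_{t=1}^{T-1}\frac{e_t^2}{H_{t+1}}+\sum_{t=1}^T\Big(e_tz_t-\frac{H_t}4z_t^2\Big).
\]
The right side can only grow if the weights $H_t$ are lowered. So we need no upper bound on them.

Put $k_t=\sqrt{U_t}/(4D)$. This sequence is nondecreasing, and $k_t\le H_{t+1}$ by \eqref{eq:UH}. Since $|z_t|\le2D$,
\[
e_tz_t-\frac{H_t}4z_t^2\le e_tz_t-\frac{k_t}4z_t^2+\frac{k_t-k_{t-1}}4z_t^2\le\frac{e_t^2}{k_t}+D^2(k_t-k_{t-1}).
\]
Lemma \ref{lem:sum} now gives
\[
R\le\frac52\sum_{t=1}^T\frac{e_t^2}{k_t}+D^2k_T\le\Big(20+\frac14\Big)D\sqrt{U_T}.\qedhere
\]
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:main}}]
By Lemmas \ref{lem:id}(a) and \ref{lem:max}, each iterate is an average of points of $\F$. By Lemma \ref{lem:var} and the triangle inequality, $\sum_iR_i\le21D(J_1+J_2)$, where
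\[
J_1=\sum_i\Big(\sum_{t=1}^Ta_t^2(\nabla_{t,i}-\nabla_{t-1,i})^2\Big)^{1/2},\quad
J_2=\sum_i\Big(\sum_{t=1}^Ta_t^2(\xi_{t,i}-\xi_{t-1,i})^2\Big)^{1/2}.
\]

We first bound $J_1$. Put
\[
Y=a_1\big(B(x_0,x_1)+\delta\big)+\sum_{t=2}^TA_{t-1}\big(B(x_{t-1},x_t)+\delta\big).
\]
By the Cauchy--Schwarz inequality, Lemma \ref{lem:coco} and the definition of $\Gamma_T$,
\[
J_1^2\le\|L\|_1\sum_{t=1}^Ta_t^2\sum_i\frac{(\nabla_{t,i}-\nabla_{t-1,i})^2}{L_i}\le2\Gamma_T\|L\|_1Y .
\]
Young's inequality gives $21DJ_1\le Y+\frac{441}2\Gamma_TD^2\|L\|_1$. Since $x_0=0$ and $x_1\in\F$, we have $B(x_0,x_1)\le\frac12D^2\|L\|_1+\delta$. It follows that
\[
Y\le\cB+\frac12\Gamma_TD^2\|L\|_1+2\delta\sum_{t=1}^TA_t,
\]
and so
\begin{equation}\label{eq:J1}
21DJ_1-\cB\le221\,\Gamma_TD^2\|L\|_1+2\delta\sum_{t=1}^TA_t .
\end{equation}

For $J_2$ we use $\|\cdot\|_2\le\|\cdot\|_{p_i}$, as in the heavy-tailed analysis of AdaGrad in \cite{Liu}. With the triangle inequality and Jensen's inequality, this gives
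\begin{align}
\E J_2&\le\sum_i\Big[\Big(\sum_{t=1}^Ta_t^{p_i}\E|\xi_{t,i}|^{p_i}\Big)^{1/p_i}+\Big(\sum_{t=1}^Ta_t^{p_i}\E|\xi_{t-1,i}|^{p_i}\Big)^{1/p_i}\Big]\notag\\
&\le2\sum_i\sigma_i\|a_{1:T}\|_{p_i}.\label{eq:J2}
\end{align}
The last sum in \eqref{eq:conv} again has mean zero. Taking expectations there and using \eqref{eq:J1} and \eqref{eq:J2} proves the theorem.
\end{proof}

The extra buffer can be avoided. The rule
\[
\hat v_t=\max\Big\{\beta_{2,t}\hat v_{t-1}+(1-\beta_{2,t})g_t^2,\ \Big(\frac{\alpha_t\bar m_t}{\lambda_tD}\Big)^2\Big\}
\]
gives $\hat v_t\ge v_t$ and $H_{t+1}=\max\{(H_t^2+q_t^2/(4D^2))^{1/2},A_{t+1}|\bar m_t|/D\}$. So Lemma \ref{lem:max}, and with it Theorem \ref{thm:main}, holds for this rule too. It needs no more memory than Adam.

We now specialize the weights. Both corollaries keep the noise assumption of Theorem \ref{thm:main}.

\begin{cor}\label{cor:univ}
Let $a_t=t$. If $f$ is convex and $(L,\delta)$-smooth, then for all $T\ge1$,
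\begin{equation}\label{eq:rate}
\E f(x_T)-\min_\F f\le\frac{1768D^2\|L\|_1}{T^2}+2\delta T+84D\sum_{i=1}^d\frac{\sigma_i}{T^{1-1/p_i}} .
\end{equation}
If instead $B(y,x)\le\big(\sum_i\Lambda_i(y_i-x_i)^2\big)^{(1+\nu)/2}$ for all $x,y$, where $\nu\in[0,1]$ and $\Lambda\in(0,\infty)^d$, then for all $T\ge1$,
\begin{equation}\label{eq:holder}
\E f(x_T)-\min_\F f\le\frac{C\big(D^2\|\Lambda\|_1\big)^{(1+\nu)/2}}{T^{(1+3\nu)/2}}+84D\sum_{i=1}^d\frac{\sigma_i}{T^{1-1/p_i}} .
\end{equation}
\end{cor}

\begin{proof}
We have $\Gamma_T\le4$, $A_T\ge T^2/2$, $\sum_{t\le T}A_t\le TA_T$ and $\|a_{1:T}\|_p\le T^{1+1/p}$. This proves \eqref{eq:rate}.

For $r\ge0$ and $s>0$, we have $r^{1+\nu}\le s^{\nu-1}r^2+s^{1+\nu}$, as one sees by considering $r\ge s$ and $r<s$ separately. Under the second hypothesis, $f$ is therefore $(2s^{\nu-1}\Lambda,s^{1+\nu})$-smooth for every $s>0$. Apply \eqref{eq:rate} with $s=D\|\Lambda\|_1^{1/2}T^{-3/2}$.
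\end{proof}

For $\delta=0$ and $p_i=2$, inequality \eqref{eq:rate} is the guarantee that Theorem \ref{thm:lower} rules out for sign-blind methods. The exponents $(1+3\nu)/2$ and $1-1/p$ in \eqref{eq:holder} are those of the classical dimension-independent lower bounds for first-order methods \cite{NY,GN,Vur}.

Constant moment parameters give the same rates up to logarithmic factors, provided that $\beta$ is chosen for the horizon.

\begin{cor}\label{cor:const}
Let $f$ be convex and $(L,\delta)$-smooth, and let $a_t=\beta^{1-t}$ with $\beta\in[1/2,1)$. For every $T$ with $\beta^{T-1}\le1-\beta$,
\[
\E f(x_T)-\min_\F f\le1768(1-\beta)^2D^2\|L\|_1+\frac{2\delta}{1-\beta}+84D\sum_{i=1}^d\sigma_i(1-\beta)^{1-1/p_i}.
\]
\end{cor}

\begin{proof}
The hypothesis gives $(1-\beta)a_T\ge1$ and $A_T\ge a_T/(2(1-\beta))$. For $2\le t\le T$,
\[
\frac{a_t^2}{A_{t-1}}=\frac{1-\beta}\beta\Big(a_t+\frac1{1-\beta^{t-1}}\Big)\le4(1-\beta)a_T .
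\]
Hence $\Gamma_T/A_T\le8(1-\beta)^2$. Since $A_{t-1}\le\beta A_t$, we have $\sum_{t\le T}A_t\le A_T/(1-\beta)$. Finally, $\|a_{1:T}\|_p\le a_T(1-\beta)^{-1/p}$. Substitute these bounds into Theorem \ref{thm:main}.
\end{proof}

Two natural simplifications of the boxed line lose the acceleration.

\begin{ex}\label{ex:variants}
Let $d=D=1$ and $a_t=t$, and use exact gradients. By the Cauchy--Schwarz inequality, $r_t:=\alpha_t/\lambda_t=2A_{t+1}/\sqrt{Q_{t+1}}\le2\sqrt T$ for $t<T$.

(a) \emph{No rescaling.} Replace $\beta_{2,t}\hat v_{t-1}$ by $\hat v_{t-1}$, as in AMSGrad. Let $T\ge4$, $\theta=1/(40\sqrt T)$ and $f(y)=-\theta y+\frac12(y-\frac12)_+^2$. Then $x_1=1$ and $g_1\ge1/4$. So $\hat v_t\ge v_1\ge1/20$ for all $t\ge1$. All gradients are at least $-\theta$, and hence $w_{t+1}\le5\theta r_t\le1/4$ for $1\le t<T$. It follows that $x_T\le1/A_T+1/4\le0.35$ and
\[
f(x_T)-f(1/2)\ge0.15\,\theta\ge\frac1{300\sqrt T}.
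\]

(b) \emph{A sum in place of the maximum.} Let $\hat v_t=v_t+r_t^2\bar m_t^2$ and $f(y)=y$. Then $w_{t+1}=-r_t/\sqrt{1+r_t^2}$, and so
\[
f(x_T)-f(-1)\ge1-\Big(1+\frac1{4T}\Big)^{-1/2}\ge\frac1{10T}.
\]
\end{ex}

\section{Conclusion}

Among schedules that keep the optimal noise term, the best smooth rate for the last iterate of NAdamW is exactly $1/T$. The obstruction applies to every sign-blind method. A running maximum that is rescaled as in AdamX \cite{PP} and includes the momentum removes it, and gives optimal universal rates without projection.

Our results are theoretical, and we have not tested NAdamX on neural networks. The lower bound concerns unprojected methods and guarantees that hold at every iteration. It does not cover a separately averaged output, or a guarantee at one prescribed horizon only. The upper bounds take the radius $D$ as an input and tie the schedules together through \eqref{eq:sched}.

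\end{document}
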